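\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{When Superposition Coding is Optimal for the Poisson Broadcast Channel, and Exact Capacity Results Beyond It at Large Dark Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all parameter values for which superposition coding achieves the private message capacity region of the two-receiver peak-limited continuous-time Poisson broadcast channel, with or without an average power constraint. It fails exactly when the ratio of the channel gains lies in an explicit open interval. We then prove a converse inside this interval for sufficiently large dark noise at both receivers. Under the peak constraint alone, randomized time division achieves the sum capacity exactly on all but a vanishing fraction of the interval, and the UV outer bound is strictly loose there. For every gain ratio in the interval, the boundary of Marton's region is on the boundary of the capacity region outside two discs whose relative size vanishes as the dark noise grows.
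\end{abstract}

\section{Introduction}
The continuous-time Poisson channel describes an optical link with a photon counting receiver. Its capacity was found by Kabanov~\cite{Kab}, Davis~\cite{Dav}, and Wyner~\cite{Wyn}. Lapidoth, Telatar, and Urbanke~\cite{LTU} determined when the Poisson broadcast channel (P-BC) is degraded, in which case superposition coding~\cite{Cov} is optimal. Kim, Nachman, and El Gamal~\cite{KNE} proved that superposition coding is optimal for a much larger set of parameters. For other parameters they computed a gap between Marton's inner bound~\cite{Mar} and the UV outer bound~\cite{NE}. Shende and Wagner~\cite{SW} developed converses by stochastic calculus and treated degraded message sets.

We consider the setting of~\cite{KNE}. The input is a waveform $x(t)\in[0,1]$, and receiver $j=1,2$ observes a Poisson process $Y_j$ of rate $A_j(x(t)+s_j)$. Each receiver wants its own independent message, and rates are in nats per unit time. The channel is degraded if $s_1=s_2$, so we take $0\le s_1<s_2$, $A_1=\alpha>0$, and $A_2=1$. The main result of~\cite{KNE} is that superposition coding is optimal if $\alpha\le\alpha_{23}$ or $\alpha\ge\alpha_2$, for two breakpoints recalled below. We improve it in two ways.

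First, we find a breakpoint $\alpha_*>\alpha_{23}$ such that superposition coding is optimal \emph{if and only if} $\alpha\notin(\alpha_*,\alpha_2)$. An extension beyond $\alpha_{23}$ was observed numerically in~\cite{KNE} for $(s_1,s_2)=(0.1,1)$. A necessary and sufficient condition for another family, the skewed binary channels, is due to Nair, Kim, and El Gamal~\cite{NKE}.

Second, we obtain exact capacity results inside $(\alpha_*,\alpha_2)$ when $s_1$ exceeds a threshold, which we do not evaluate. Except for $\alpha$ near the ends of the interval, the sum capacity equals Marton's sum rate and is strictly below the UV sum rate. For every $\alpha$ in the interval we also determine the boundary of the capacity region outside two small discs.

Marton's bound was known to be tight, with the UV bound loose, for certain products of channels~\cite{GGNY}; see also~\cite{GLN} for sums of channels. It is not tight in general, as shown by Huang, Liu, and Liu~\cite{HLL}, who leave the binary input case open. The general capacity formula of Salek and Smith~\cite{SS} has auxiliary alphabets of unbounded size and does not decide this case. Our converse builds on the auxiliary receiver idea of Gohari and Nair~\cite{GN}. Our auxiliary receivers, however, are constructed from the code, by resampling the codeword from a posterior distribution.

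Section~\ref{sec:bounds} collects the bounds we use. Section~\ref{sec:sup} finds the range of superposition coding, and Section~\ref{sec:rtd} gives the converse for large dark noise. Section~\ref{sec:avg} adds an average power constraint, and Section~\ref{sec:final} discusses what remains open.

\section{Inner and outer bounds}\label{sec:bounds}
On-off signaling with duty cycle $q$ gives receiver $j$ the information rate
\[
I_j(q)=A_j\big[q(1+s_j)\log(1+s_j)+(1-q)s_j\log s_j-(q+s_j)\log(q+s_j)\big].
\]
Its maximum $C_j$ is attained at the point $q_j$ given by $\log(q_j+s_j)=\int_0^1\log(y+s_j)\,dy$. The geometric mean is superadditive and at most the arithmetic mean, so $1/e\le q_1<q_2<1/2$. Let
\[
d=I_1-I_2,\qquad \rho(x)=\frac{x+s_1}{x+s_2},\qquad
D_j(x,y)=A_j\Big[(x+s_j)\log\frac{x+s_j}{y+s_j}-x+y\Big].
\]

The superposition region $\RR_2$ consists of the rate pairs such that
\begin{equation}\label{sup}
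R_1\le I_1(q)-\E I_1(P),\qquad R_2\le \E I_2(P),\qquad R_1+R_2\le I_2(q)
\end{equation}
for some random variable $P\in[0,1]$ with mean $q$. Exchanging the receivers gives $\RR_1$. We call superposition coding \emph{optimal} if the convex hull of $\RR_1\cup\RR_2$ is the capacity region. Its sum rate is $\max\{C_1,C_2\}$.

A \emph{randomized time division scheme}~\cite{HP} has finitely many phases. Phase $k$ has probability $\beta_k>0$ and duty cycle $p_k$, and serves one of the receivers. Let $q=\sum_k\beta_kp_k$. Let $a_j$ and $b_j$ be the sums of $\beta_kI_j(p_k)$ over the phases serving receivers 1 and 2, respectively. The scheme achieves the rate pairs such that
\begin{subequations}\label{rtd}
\begin{align}
R_1&\le I_1(q)-b_1,\label{ra}\\
R_2&\le I_2(q)-a_2,\label{rb}\\
R_1+R_2&\le I_1(q)-b_1+b_2,\label{rc}\\
R_1+R_2&\le I_2(q)-a_2+a_1.\label{rd}
\end{align}
\end{subequations}
By concavity of $I_j$, its sum rate is the smaller of the last two bounds. The union $\RR_{\rm M}$ over all schemes is Marton's region for binary inputs~\cite{GJNW,AGN}.

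The UV outer bound~\cite{NE,NW} also has the form~\eqref{rtd}, but with $a_j=\E I_j(P)$ and $b_j=\E I_j(P')$ for arbitrary $P,P'\in[0,1]$ with mean $q$. In particular, with $\CC$ denoting the upper concave envelope, achievable rates satisfy
\begin{equation}\label{km}
R_1+\lambda R_2\le\max_q\big(I_1(q)+\CC[\lambda I_2-I_1](q)\big),\qquad 0\le\lambda\le1.
\end{equation}

\section{Optimality of superposition coding}\label{sec:sup}
The breakpoints in~\cite{KNE} are values of the functions
\[
g_1(x)=\frac{\int_x^1\frac{1-y}{y+s_2}dy}{\int_x^1\frac{1-y}{y+s_1}dy}=\alpha\frac{D_2(1,x)}{D_1(1,x)},\qquad
g_2(x)=\frac{\int_0^x\frac{y}{y+s_2}dy}{\int_0^x\frac{y}{y+s_1}dy}=\alpha\frac{D_2(0,x)}{D_1(0,x)}.
\]
Both are weighted averages of the increasing concave function $\rho$, and both are strictly increasing. Define
\[
\alpha_3=g_1(0),\qquad\alpha_{23}=g_2(q_1),\qquad\alpha_*=g_2(q_2),\qquad\alpha_2=g_2(1).
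\]
Since $I_j'(0)=D_j(1,0)$ and $I_j'(1)=-D_j(0,1)$, we have $d>0$ near $0$ if $\alpha>\alpha_3$, and $d<0$ near $1$ if $\alpha<\alpha_2$.

We use the following form of~\cite[Lemma 1]{KNE}. If $0<r\le1$ and $\lambda=\alpha/g_2(r)$, then $\CC[\lambda I_2-I_1]$ equals $\lambda I_2-I_1$ on $[r,1]$. On $[0,r]$ it equals the tangent at $r$, which passes through the origin. We also need the order of the breakpoints.

\begin{lemma}\label{lem:order}
$\alpha_3\le\alpha_{23}<\alpha_*<\alpha_2\le g_1(q_1)$.
\end{lemma}
The proof is in Appendix~\ref{app:order}. The lemma implies the two orderings that were checked by computer in~\cite{KNE}.

\begin{theorem}\label{thm:sup}
Superposition coding is optimal for the P-BC if and only if $\alpha\le\alpha_*$ or $\alpha\ge\alpha_2$. More precisely:
\begin{enumerate}
\item If $\alpha\le\alpha_*$, the capacity region is $\RR_2$, and its upper boundary is the curve
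\begin{equation}\label{curve}
R_1=I_1(q)-\frac qrI_1(r),\quad R_2=\frac qrI_2(r),\quad
q=(r+s_1)\Big(\frac{q_2+s_2}{r+s_2}\Big)^{1/g_2(r)}-s_1,\quad q_2\le r\le1.
\end{equation}
\item If $\alpha_*<\alpha<\alpha_2$, the sum capacity is strictly larger than $\max\{C_1,C_2\}$.
\end{enumerate}
\end{theorem}
For $(s_1,s_2)=(0.1,1)$ we get $\alpha_*\approx0.287$, in line with the numerical range $\alpha\le0.286$ in~\cite{KNE}.

\begin{proof}
The case $\alpha\ge\alpha_2$ is~\cite[Theorem 1]{KNE}.

1) Fix $r\in[q_2,1]$ and let $\lambda=\alpha/g_2(r)\le1$. The concave function maximized in~\eqref{km} has nonnegative slope at $q_1$ and slope $\lambda I_2'(r)\le0$ at $r$. Its maximizer $q$ therefore lies in $[q_1,r]$ and solves $I_1'(q)-I_1'(r)+\lambda I_2'(r)=0$, that is,
\begin{equation}\label{stat}
g_2(r)\log\frac{r+s_1}{q+s_1}=\log\frac{r+s_2}{q_2+s_2}.
\end{equation}
Thus each point of~\eqref{curve} meets~\eqref{km} with equality. The curve runs continuously from $(0,C_2)$ to $(C_1,0)$, so it suffices to show that it lies in $\RR_2$. Take $P\in\{0,r\}$ in~\eqref{sup}. Since $(I_j(x)/x)'=-D_j(0,x)/x^2$, the sum constraint in~\eqref{sup} reads
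\begin{equation}\label{need}
\int_q^r\frac{\Phi(x)}{x^2}\,dx\ge0,\qquad\text{where }\Phi(x)=D_2(0,x)-D_1(0,x).
\end{equation}

We first show that the harmonic mean $m=2qr/(q+r)$ is at least $q_2$. Jensen's inequality gives
\[
\int_0^r\frac{y\,dy}{y+s_2}\ge\frac{r^2/2}{s_2+2r/3},\qquad \int_0^r\frac{y\,dy}{y+s_1}\le\frac{r^2/2}{s_1+r/2}.
\]
Also $q/r\ge1/e$ gives $\sqrt{rm}\ge2r/3$. The logarithmic mean lies between the geometric and arithmetic means, so the left side of~\eqref{stat} is at least
\[
\frac{s_1+r/2}{s_2+2r/3}\cdot\frac{r-q}{s_1+(q+r)/2}\ge\frac{r-m}{s_2+2r/3}\ge\frac{r-m}{\sqrt{(r+s_2)(m+s_2)}}\ge\log\frac{r+s_2}{m+s_2}.
\]
Hence $m\ge q_2$. It follows that $g_2(m)\ge\alpha$, that is, $\Phi(m)\ge0$.

Next, the density proportional to $y/(y+s_1)$ on $[0,q_2]$ has mean at most $2q_2/3<1/3<q$. Thus $\alpha\le g_2(q_2)\le\rho(q)$. With $x=1/\xi$,
\[
\frac{d}{d\xi}\Phi(1/\xi)=-\frac{x^3}{x+s_1}\big(\rho(x)-\alpha\big),
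\]
which increases with $\xi$ on $[1/r,1/q]$. By convexity, the integral in~\eqref{need}, which equals $\int_{1/r}^{1/q}\Phi(1/\xi)d\xi$, is at least $(1/q-1/r)\Phi(m)\ge0$.

2) By Lemma~\ref{lem:order}, $\alpha$ exceeds both $\alpha_3$ and $g_2(q_2)$. Hence a small $p>0$ satisfies $d(p)>0$ and $D_1(p,q_2)>D_2(p,q_2)$. Serve receiver 1 with small probability $\beta$ and duty cycle $p$. Serve receiver 2 in one other phase, chosen so that $q=q_2$. The bound~\eqref{rc} exceeds the bound~\eqref{rd} by $\beta(D_1(p,q_2)-D_2(p,q_2))+O(\beta^2)>0$. The sum rate is therefore $C_2+\beta d(p)>C_2$.

Also $\alpha<\alpha_2\le g_1(q_1)$. The same argument with the receivers exchanged, $p$ near $1$, and $q=q_1$ gives a sum rate above $C_1$.
\end{proof}

\section{Optimality of randomized time division}\label{sec:rtd}
We now turn to the channels for which superposition coding fails.

\begin{theorem}\label{thm:rtd}
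For every $\vt\in(0,1/2)$ there is an $s_0$ such that the following holds whenever $s_0\le s_1<s_2$ and $\alpha=(1-z)\alpha_*+z\alpha_2$ with $0<z<1$.
\begin{enumerate}
\item If $\vt\le z\le1-\vt$, the sum capacity of the P-BC is
\begin{equation}\label{sumcap}
\max_{\beta,p_1,p_2\in[0,1]}\min\big\{I_1(q)-(1-\beta)d(p_2),\ I_2(q)+\beta d(p_1)\big\},\qquad q=\beta p_1+(1-\beta)p_2,
\end{equation}
and it is strictly smaller than the UV sum rate.
\item For every $z$, there are two discs of radius $\vt C_2$ such that every boundary point of $\RR_{\rm M}$ outside them is a boundary point of the capacity region.
\end{enumerate}
\end{theorem}

To prove the theorem we first put an arbitrary code in a convenient form. Let $U$ and $V$ be the messages for receivers 1 and 2, and let $x_{UV}(t)$, $0\le t\le T$, be the codeword. Replace the codeword by the indicator of $\{(t,\xi):\xi\le x_{UV}(t)\}$ on $[0,T]\times[0,1]$, and let the receivers observe Poisson processes on this rectangle. Discarding $\xi$ recovers the original outputs.

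The rectangle splits into finitely many \emph{cells}, of areas $t_i$, on which all codewords are constant. The input becomes a binary vector $X=(X_i)$ determined by $(U,V)$, and the cell counts are sufficient statistics. Let $Y_{j,\gamma}$, $\gamma\ge0$, be vectors of Poisson processes in the parameter $\gamma$, independent given $X$, with rates $t_iA_j(X_i+s_j)$. Receiver $j$ observes $Y_j=Y_{j,1}$. We write $N_\gamma=Y_{2,\gamma}$ and
\[
u_\gamma=\E[X|U,N_\gamma],\qquad v_\gamma=\E[X|V,N_\gamma].
\]
In scalar expressions, vectors are evaluated at an independent random cell, equal to $i$ with probability $t_i/T$. All conditional means are conditioned on this cell.

We use two standard facts about counting processes~\cite{Bre,GSV,AW}. The intensity in a smaller filtration is the conditional mean of the intensity. The relative entropy between laws with intensities $t_iA_j(x_{i,\gamma}+s_j)$ and $t_iA_j(y_{i,\gamma}+s_j)$ is $T\int\E D_j(x_\gamma,y_\gamma)\,d\gamma$. Consequently, if $W$ is independent of the process $Y_{j,\cdot}$ given $X$,
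\begin{equation}\label{deriv}
\frac1T\frac{d}{d\gamma}I(X;Y_{j,\gamma}|W)=\E D_j(X,y)=\E I_j(y),\qquad y=\E[X|W,Y_{j,\gamma}].
\end{equation}

For an affine function $L>0$ on $[0,1]$, define
\begin{equation}\label{psi}
\psi_L(x)=\frac{x(1-x)}{L(x)}=\min_c\Big[\frac{x(1-c)^2}{L(0)}+\frac{(1-x)c^2}{L(1)}\Big].
\end{equation}
The next lemma is the main tool. It constrains the two posteriors jointly, whereas the UV bound chooses $P$ and $P'$ separately.

\begin{lemma}\label{lem:key}
For every $\vt\in(0,1/2)$ there are $\epsilon\in(0,1)$, $s_0$, and $K$ with the following property. Let $s_2\ge s_0$ and $p_1,p_2\in[\vt,1-\vt]$. Let $L_1,L_2:[0,1]\to[\vt,1/\vt]$ be affine, and suppose that one line $\ell$ is tangent to $\psi_j=\psi_{L_j}$ at $p_j$ for $j=1,2$. Then every code satisfies
\[
\int_{1-\epsilon}^1\E\big[\psi_1(v_\gamma)+\psi_2(u_\gamma)-\ell(X)\big]d\gamma\le\frac{Ks_2}{T}\,I(U;V|Y_2).
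\]
\end{lemma}
The proof is in Appendix~\ref{app:key}. We also need to compare $N_\gamma$ with the mixed observation $O_\theta=(Y_{1,\theta},N_{1-\theta})$, $0\le\theta\le1$. Let $u^\theta=\E[X|U,O_\theta]$ and $v^\theta=\E[X|V,O_\theta]$.

\begin{lemma}\label{lem:ln}
If $\alpha\ge(1-\epsilon)\rho(1)$, then $\E\psi_L(v^\theta)\le\E\psi_L(v_{1-\epsilon\theta})$, and likewise for $u$.
\end{lemma}
\begin{proof}
The function $\phi=I_1-(1-\epsilon)I_2$ is concave. Take any law of $(W,X)$ and let $Z_t=(Y_{1,t},N_{1-\theta+(1-\epsilon)(\theta-t)})$ for $0\le t\le\theta$. By~\eqref{deriv},
\[
\frac{d}{dt}I(W;Z_t)=T\,\E\big[\phi(\E[X|Z_t])-\phi(\E[X|W,Z_t])\big]\ge0.
\]
So $I(W;O_\theta)\ge I(W;N_{1-\epsilon\theta})$. As in the $\chi^2$ criterion for less noisy channels~\cite{MP}, take a binary $W$ with $\PP\{W=1|X\}=(1+\eta(X_i-\E X_i))/2$ and let $\eta\to0$. This shows that, under every prior, the minimum mean square error for $X_i$ is no larger from $O_\theta$ than from $N_{1-\epsilon\theta}$. Apply this to the priors proportional to $\PP\{X=x|V\}/L(1-x_i)$ and use~\eqref{psi}.
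\end{proof}

These lemmas give a converse for every scheme that serves both receivers with duty cycles away from $0$ and $1$.

\begin{proposition}\label{prop}
For every $\vt\in(0,1/2)$ there is an $s_0$ with the following property. Let $s_0\le s_1<s_2$ and $\alpha_3<\alpha<\alpha_2$, and let $w_1,w_2\ge0$ be weights, not both zero. Suppose that a scheme maximizing $w_1R_1+w_2R_2$ over $\RR_{\rm M}$ has, for each $j$, a phase serving receiver $j$ with duty cycle $p_j\in[\vt,1-\vt]$. Then it also maximizes $w_1R_1+w_2R_2$ over the capacity region.
\end{proposition}
\begin{proof}
\emph{Duality.} The vectors $(q,a_1,a_2,b_1,b_2)$ of all schemes form a compact convex set, so the maximization is a convex program. Allowing negative rates does not change its value $R^*$, because such pairs are dominated by $(C_1,0)$ or $(0,C_2)$. Slater's condition then holds. Let $\lambda_1,\dots,\lambda_4\ge0$ be Lagrange multipliers for~\eqref{rtd}, so that $w_j=\lambda_j+\lambda_3+\lambda_4$. Put
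\[
G=(\lambda_1+\lambda_3)I_1+(\lambda_2+\lambda_4)I_2,\qquad f_1=\lambda_4d-\lambda_2I_2,\qquad f_2=-\lambda_3d-\lambda_1I_1.
\]
The Lagrangian is $G(q)+\sum_k\beta_kf_{j(k)}(p_k)$, where phase $k$ serves receiver $j(k)$. Let $\ell$ be $R^*$ minus the tangent to $G$ at the optimal $q$. Mixing in a new phase cannot increase the Lagrangian, and $G$ is concave. Hence
\begin{equation}\label{dual}
f_1\le\ell,\qquad f_2\le\ell,\qquad G+\ell\le R^*,\qquad f_{j(k)}(p_k)=\ell(p_k)\ \text{ for every phase }k.
\end{equation}

\emph{A bound for codes.} By Fano's inequality, a reliable sequence of codes has $I(U;V|Y_2)=o(T)$. It also satisfies~\eqref{rtd} up to $o(1)$, with $q=\E X$, $a_j=I(X;Y_j|V)/T$, and $b_j=I(X;Y_j|U)/T$. By~\eqref{deriv} and Jensen's inequality,
\[
a_1-a_2=\int_0^1\E\, d(v^\theta)\,d\theta,\qquad a_2=\int_0^1\E I_2(v_{1-\theta})\,d\theta\ge\int_0^1\E I_2(v^\theta)\,d\theta,
\]
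and similarly for $b_1-b_2$ and $b_1$. Therefore
\begin{equation}\label{code}
w_1R_1+w_2R_2\le G(\E X)+\int_0^1\E\big[f_1(v^\theta)+f_2(u^\theta)\big]d\theta+o(1).
\end{equation}
If $f_1\le0$ or $f_2\le0$, then~\eqref{dual} and~\eqref{code} finish the proof. Up to this point the assumption on the phases has not been used.

\emph{Majorants.} Otherwise $\ell\not\equiv0$. Since $\ell(0),\ell(1)\ge0$, we can scale the weights so that $\max\{\ell(0),\ell(1)\}=1$. Below, $K$ depends only on $\vt$. Let
\[
k_j(x)=\frac{f_j(x)}{x(1-x)},\qquad h(x)=\frac{\ell(x)}{x(1-x)}=\frac{\ell(0)}x+\frac{\ell(1)}{1-x}.
\]
These functions are tangent at $p_j$, so $1\le k_j(p_j)\le K$ and $|k_j'(p_j)|\le K$. For a smooth $f$ vanishing at $0$ and $1$, the Hermite--Genocchi formula states that
\begin{equation}\label{hg}
\frac{f(x)}{x(1-x)}=-\frac12\E f''(T_1+T_2x),
\end{equation}
where $(T_1,T_2)$ is uniform on $\{T_1,T_2\ge0,\ T_1+T_2\le1\}$. Now $-f_j''(x)$ has the form $(c_0+c_1x)/((1+x/s_1)(1+x/s_2))$. So $k_j$ is within $O((|c_0|+|c_1|)/s_1)$ of $c_0/2+c_1(1+x)/6$ in $C^2$ norm. For large $s_1$ this gives $|c_0|+|c_1|\le K$, and then $|k_j''|\le K/s_1$.

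Since $\alpha_3<\alpha<\alpha_2$, we have $k_1(1)\le0$ and $k_2(0)\le0$. For large $s_1$ this forces $h'(p_1)\le-1/2$ and $h'(p_2)\ge1/2$. In particular $\ell(0),\ell(1)\ge\vt^2/2$. Let $L_j$ be the tangent to $1/h$ at $p_j$. Its end values
\[
L_j(0)=\frac{\ell(1)p_j^2}{\ell(p_j)^2},\qquad L_j(1)=\frac{\ell(0)(1-p_j)^2}{\ell(p_j)^2}
\]
lie in $[1/K,K]$, and $|L_j'|\ge1/K$. Thus $(1/L_j)''\ge1/K\ge k_j''$ for large $s_1$. The functions $1/L_j$ and $k_j$ are tangent at $p_j$, so $f_j\le\psi_{L_j}$. Moreover, $\ell$ is tangent to $\psi_{L_j}$ at $p_j$.

Apply Lemma~\ref{lem:key} with a suitably smaller $\vt$. For its $\epsilon$ and large $s_1$ we have $\alpha\ge\rho(0)\ge\rho(1)s_1/(1+s_1)\ge(1-\epsilon)\rho(1)$. By Lemmas~\ref{lem:ln} and~\ref{lem:key}, the integral in~\eqref{code} is at most $\ell(\E X)+o(1)$. Now~\eqref{dual} gives $w_1R_1+w_2R_2\le R^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rtd}]
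In this proof $o(1)$ refers to $s_1\to\infty$, uniformly in $s_2>s_1$ and $x,z\in[0,1]$. Let $\eta=1/s_1-1/s_2$ and $\tau=\eta/(6s_2)$. Then $\rho(x)=\rho(0)(1+\eta x+o(\eta))$ and $g_2(x)=\rho(0)(1+2\eta x/3+o(\eta))$. Since $q_j=1/2+o(1)$, we get $\alpha=\rho(0)(1+\eta(1+z)/3+o(\eta))$. Using $d''=(1-\alpha/\rho)/(x+s_2)$ and~\eqref{hg},
\begin{equation}\label{asym}
s_2I_j''=-1+o(1),\qquad d''(x)=\tau(6x-2-2z+o(1)),\qquad d(x)=\tau x(1-x)(z-x+o(1)).
\end{equation}

We also need the shape of an optimal scheme. If $f_1\not\equiv0$, then $f_1''$ has the sign of $(\lambda_2+\lambda_4)\rho-\lambda_4\alpha$. So the nonnegative function $\ell-f_1$ is strictly convex and then strictly concave, with either part possibly empty. It therefore has at most one zero in $[0,1)$. Likewise, if $f_2\not\equiv0$, then $\ell-f_2$ has at most one zero in $(0,1]$. Assign phases of duty cycle $0$ to receiver 1 and those of duty cycle $1$ to receiver 2, which does not affect~\eqref{rtd}. By~\eqref{dual}, if $f_1,f_2\not\equiv0$, the scheme has at most one duty cycle $p_j$ for each receiver.

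1) Consider the two-phase scheme with $p_1=z/2$, $p_2=(1+z)/2$, and $q=q_2$. Then $\beta=z+o(1)$, and $I_1(q_2)=C_1+o(\tau)$ because $d(q_1)-d(q_2)=o(\tau)$. Up to $o(\tau)$, the bounds~\eqref{rc} and~\eqref{rd} are
\[
C_1+\tau(1-z)^3(1+z)/8\qquad\text{and}\qquad C_2+\tau z^3(2-z)/8.
\]
They agree up to $o(\tau)$, since $C_1-C_2=\tau(2z-1)/8+o(\tau)$. So the optimal sum rate in $\RR_{\rm M}$ is at least $\max\{C_1,C_2\}+\tau\vt^3/9$.

Every scheme that attains it has $a_1-a_2\ge\tau\vt^3/9$ and $b_2-b_1\ge\tau\vt^3/9$. Since $|d(x)|\le2\tau x(1-x)$, it serves the two receivers in phases with $d(p_1)>0>d(p_2)$ and $p_1,p_2\in[\vt',1-\vt']$, where $\vt'=\vt^3/18$. By Proposition~\ref{prop} it achieves the sum capacity.

If $\ell\equiv0$, the zero count above would force $f_1\equiv f_2\equiv0$, which is impossible for nonzero weights. Thus $f_j(p_j)=\ell(p_j)>0$, and the scheme has just these two phases. This proves~\eqref{sumcap}.

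In the UV bound this scheme corresponds to $P\in\{0,p_1,1\}$ and $P'\in\{0,p_2,1\}$, with all masses positive. Move small masses $t(1-p_1)$ and $tp_1$ of $P$ from $0$ and $1$ to $p_1$. The mean is unchanged and~\eqref{rd} increases by $t\,d(p_1)$. The same operation on $P'$ increases~\eqref{rc}. The sum of~\eqref{ra} and~\eqref{rb} had positive slack, because $p_1\ne p_2$. Hence the UV sum rate is strictly larger.

2) Take a boundary point of $\RR_{\rm M}$ with $R_1,R_2>0$, together with supporting weights and a scheme that attains it. If $f_1\le0$ or $f_2\le0$, the point is optimal by~\eqref{dual} and~\eqref{code}. Otherwise $\lambda_3,\lambda_4>0$, so both sum constraints are tight. The scheme has exactly two phases, since a single phase gives one receiver rate zero.

If $p_1,p_2\in(0,1)$, then~\eqref{dual} gives $d(p_1)>0>d(p_2)$. As $d$ is concave and then convex, $p_1<p_2$; this is also clear if $p_1=0$ or $p_2=1$. By time sharing $R_1+R_2\ge\min\{C_1,C_2\}$, so~\eqref{rd} and~\eqref{asym} give $q=1/2+o(1)$. Equality of the two sum bounds says that the second divided difference of $d$ at $p_1<q<p_2$ vanishes. By~\eqref{asym},
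\[
p_1+p_2=z+1/2+o(1).
\]

Proposition~\ref{prop} applies unless $p_1<\vt'$ or $p_2>1-\vt'$. In that case $(p_1,p_2)$ is within $O(\vt)$ of the point $(\max\{0,z-\frac12\},\min\{1,z+\frac12\})$, and $p_2-p_1\ge1/4$. This determines $\beta$ within $O(\vt)$, and the two ends of the sum-rate face of~\eqref{rtd} within $O(\vt C_2)$. If $w_1\ne w_2$, our point is one of these ends. If $w_1=w_2$, the proof of part 1 shows that $\min\{z,1-z\}<\vt$. The face then has length $O(C_2(q-p_1)(p_2-q))=O(\vt C_2)$. All implied constants are absolute, so rescaling $\vt$ completes the proof.
\end{proof}

\section{Average power constraint}\label{sec:avg}
Suppose that the codewords must also satisfy $\frac1T\int_0^Tx(t)dt\le\sigma$, where $\sigma>0$. The bounds of Section~\ref{sec:bounds} then hold with $q\le\sigma$. Proposition~\ref{prop} remains valid: the new multiplier adds a term $\lambda_5(\sigma-q)$ to $G$, and the proof is unchanged. Theorem~\ref{thm:sup} extends as follows, where $\hat q_j=\min\{\sigma,q_j\}$.

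\begin{theorem}
Under the average power constraint, superposition coding is optimal if and only if
\[
\alpha\le\max\{\alpha_3,g_2(\hat q_2)\}\qquad\text{or}\qquad\alpha\ge\min\{\alpha_2,g_1(\hat q_1)\}.
\]
\end{theorem}
\begin{proof}
Necessity follows as in part 2 of Theorem~\ref{thm:sup}, with $\hat q_j$ in place of $q_j$. By~\cite[Section VI]{KNE}, superposition coding is optimal if $\alpha\le\alpha_3$, $\alpha\ge\alpha_2$, or $\alpha\ge g_1(\hat q_2)$. This covers $\alpha\ge g_1(\hat q_1)$, because either $\hat q_1=\hat q_2$, or $g_1(\hat q_1)=g_1(q_1)\ge\alpha_2$.

Let $\alpha\le g_2(\hat q_2)$. Repeat the proof of part 1 of Theorem~\ref{thm:sup} for $r\in[\hat q_2,1]$, maximizing over $q\le\sigma$. If the maximizer is the unconstrained one,~\eqref{need} was proved there. Otherwise $q=\sigma=\hat q_2\le r$, and~\eqref{need} holds because $\Phi\ge0$ on $[\sigma,1]$. The resulting curve joins $(0,I_2(\hat q_2))$ to $(I_1(\hat q_1),0)$.
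\end{proof}

\section{Final remarks}\label{sec:final}
Parameter sets are measured in~\cite{KNE} by their volume in a growing box. By the expansions leading to~\eqref{asym}, $\alpha_2-\alpha_*\sim(s_2-s_1)/(3s_2^2)$. So the channels with $s_1<s_2\le B$ for which superposition coding fails have volume asymptotic to $B/6$. Those with $s_1\le s_0$ contribute at most $s_0\log(1+B)$, since $\rho(1)-\rho(0)\le1/(1+s_2)$. Theorem~\ref{thm:rtd} thus gives the sum capacity for a fraction tending to one of the exceptional set itself.

We have not found the whole capacity region for $\alpha\in(\alpha_*,\alpha_2)$. The constants in Lemma~\ref{lem:key} deteriorate as a duty cycle approaches $0$ or $1$, which is the reason for the two discs. The threshold $s_0$ produced by the proof is very large, and the sum capacity for small dark noise, including the example $(s_1,s_2)=(0.1,1)$, remains open in this interval.

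\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
The left side of the lemma gains from cells on which neither posterior knows $X$. It loses in proportion to the mean square distance $b$ of the posteriors from a time division pattern. We show that the gain is only a small multiple of $b$, up to a multiple of $I(U;V|Y_2)$. Step 1 shows that the pattern is nearly a function of the messages. Steps 2 and 3 show that it remains visible at gains well below $1-\epsilon$. Step 4 uses this room to bound the gain.

\subsection*{Preliminaries}
Write $s=s_2$. Constants $K$ depend only on $\vt$, and in particular not on $\epsilon$, which is fixed at the end. We take $s\ge\max\{10,1/\epsilon\}$. Let $\|\cdot\|$ be the $L^2$ norm, and set
\[
\II=\frac sTI,\qquad\Delta=\II(U;V|N_1),\qquad D=sD_2,\qquad\Lambda(x,y)=s\log\frac{x+s}{y+s}.
\]
For $x,y\in[-2,3]$ we have $(x-y)^2/4\le D(x,y)\le(x-y)^2$. We often use the identity
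\begin{equation}\label{three}
D(x,p)=D(x,y)+D(y,p)+(x-y)\Lambda(y,p).
\end{equation}

A \emph{posterior} is any conditional mean of $X$. Let $y$ be a posterior, $F$ an event, and $p\in[\vt,1-\vt]$. Let $\xi=X$ on $F$ and $\xi=p$ off $F$. Then
\begin{gather}
\E\one_F|X-y|\le K\|y-\xi\|^2,\label{cal}\\
-K\|y-\xi\|^2\le\E D(X,y)-\E D(X,\xi)\le K\E\one_F|X-y|-\tfrac14\|y-\xi\|^2.\label{cal2}
\end{gather}
Indeed, let $c=\vt/2$. Conditioning on $y$ gives $\E[|X-y|;|X-y|<c]=\E[|X-y|;|X-y|>1-c]$. Each of the events $\{|X-y|>1-c\}$ and $F\cap\{|X-y|\ge c\}$ implies $|y-\xi|\ge c$, which proves~\eqref{cal}. For~\eqref{cal2}, apply~\eqref{three} off $F$ and use $\E(X-y)\Lambda(y,p)=0$.

For two posteriors $u,v$ define
\begin{gather*}
\Gamma=\E[\psi_1(v)+\psi_2(u)-\ell(X)],\qquad\delta=\E|X-u||X-v|,\\
\mathsf b=\E\min\{(u-X)^2+(v-p_1)^2,\ (u-p_2)^2+(v-X)^2\}.
\end{gather*}
Then
\begin{equation}\label{gam}
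\delta\le K\mathsf b,\qquad-K\mathsf b\le\Gamma\le K\delta-\mathsf b/K.
\end{equation}
The first bound follows from~\eqref{cal}, applied on the two events that decide the minimum. For the others, let $\chi_j(x)=xL_j(1)/L_j(x)$ be the minimizer in~\eqref{psi}, and put
\[
\xi_1=\frac{X-\chi_1(v)}{X-\chi_1(p_1)}\ge0,\qquad\xi_2=\frac{X-\chi_2(u)}{X-\chi_2(p_2)}\ge0.
\]
Tangency gives $\ell(X)=(X-\chi_j(p_j))^2/L_j(1-X)\in[1/K,K]$. Least squares orthogonality gives $\E\psi_1(v)=\E\ell(X)\xi_1^2=\E\ell(X)\xi_1$, and similarly for $u$. Hence
\[
\Gamma=\E\,\ell(X)\big[2\xi_1\xi_2-(1-\xi_1-\xi_2)^2\big].
\]
Each $\chi_j$ is bi-Lipschitz, so the minimum in $\mathsf b$ is comparable to the squared distance of $(\xi_1,\xi_2)$ from $\{(1,0),(0,1)\}$. This squared distance lies between $\frac12(1-\xi_1-\xi_2)^2$ and $3\xi_1\xi_2+2(1-\xi_1-\xi_2)^2$, which proves~\eqref{gam}.

Write $\Gamma_\gamma,\delta_\gamma,\mathsf b_\gamma$ for the pair $(u_\gamma,v_\gamma)$, and let $b=\frac1\epsilon\int_{1-\epsilon}^1\mathsf b_\gamma d\gamma$. The posteriors are martingales in $\gamma$, and $\psi_j''\le-1/K$. So for $\gamma<\gamma'$,
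\begin{equation}\label{jump}
\|u_{\gamma'}-u_\gamma\|^2+\|v_{\gamma'}-v_\gamma\|^2\le K(\Gamma_\gamma-\Gamma_{\gamma'})\le K(\mathsf b_\gamma+\mathsf b_{\gamma'}).
\end{equation}

\subsection*{Step 1: A pattern determined by the messages}
Let $\mathcal E_\gamma=\frac d{d\gamma}\E(u_\gamma^2+v_\gamma^2)$. Each outer third of $[1-\epsilon,1]$ contains a point with $\mathsf b_\gamma\le3b$. By~\eqref{jump}, $\mathcal E_\gamma$ integrates to at most $Kb$ over the middle third. Choose $\gamma_*$ there with $\mathsf b_*+\epsilon\mathcal E_*\le Kb$, where the subscript $*$ stands for $\gamma_*$.

Consider the positive semidefinite matrix
\[
H^U_{ik}=\frac{\operatorname{Cov}(X_i,X_k|U,N_*)}{(u_{*,i}+s)(u_{*,k}+s)},
\]
and define $H^V$ similarly. By Bayes' rule, one more count in cell $k$ multiplies $u_{*,i}+s$ by $1+H^U_{ik}$. Let $m_i=t_i(X_i+s)$. Computing the quadratic variation of the two martingales gives
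\begin{equation}\label{energy}
\frac1T\E\sum_{i,k}m_im_k\big[(H^U_{ik})^2+(H^V_{ik})^2\big]\le\frac Ks\mathcal E_*.
\end{equation}
Let $\E_\gamma$ denote conditioning on $(U,V,N_\gamma)$. The Poisson martingale covariance identity~\cite{LP} gives
\begin{multline*}
\E\big[(X+s)\operatorname{Cov}(\log(u_*+s),\log(v_*+s)\,|\,U,V)\big]\\
=\frac1T\int_0^{\gamma_*}\E\sum_{i,k}m_im_k\,\E_\gamma[\log(1+H^U_{ik})]\,\E_\gamma[\log(1+H^V_{ik})]\,d\gamma.
\end{multline*}
If each $\log(1+H_{ik})$ is replaced by $H_{ik}$, the sum becomes the trace of a product of two positive semidefinite matrices and is nonnegative. This is the mechanism of Hu's Gaussian correlation inequality for convex functions~\cite{Hu}. Since $|H_{ik}|\le s^{-2}$, we have $|\log(1+H_{ik})-H_{ik}|\le s^{-2}|H_{ik}|$. By~\eqref{energy}, the right side is at least $-K\mathcal E_*/s^3$.

Let $v_*'$ be computed like $v_*$ from a second copy of $N_*$, independent given $(U,V)$. The left side above is $s^{-2}\E[(X+s)\Lambda(X,u_*)(\Lambda(X,v_*)-\Lambda(X,v_*'))]$. As $X$ is binary, all the factors $\Lambda(X,\cdot)$ have the same sign. We conclude that
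\begin{equation}\label{cross}
\E|X-u_*||X-v_*'|\le K(\delta_*+\mathcal E_*/s^2)\le Kb.
\end{equation}

Let $\hat A=\{|v_*-p_1|<\vt/2\}$, and define $\hat A'$ from $v_*'$. Outside an event of probability $Kb$, the minimum in $\mathsf b_*$ is below $\vt^2/4$. There its first term is the smaller one exactly on $\hat A$, and $|X-u_*|\ge\vt/2$ off $\hat A$. On $\hat A'$ we have $|X-v_*'|\ge\vt/2$. With $\pi=\PP(\hat A|U,V)$, \eqref{cross} thus gives $\E\pi(1-\pi)=\PP(\hat A'\setminus\hat A)\le Kb$.

Let $A=\{\pi\ge1/2\}$. This event depends only on $(U,V)$ and the cell, and $\PP(A\triangle\hat A)\le Kb$. Define
\[
(\mu,\nu)=(X,p_1)\ \text{on }A,\qquad(\mu,\nu)=(p_2,X)\ \text{on }A^c.
\]
Using~\eqref{jump} for the second bound, we obtain
\begin{equation}\label{pattern}
\|u_*-\mu\|^2+\|v_*-\nu\|^2\le Kb,\qquad\int_{1-\epsilon}^1\big(\|u_\gamma-\mu\|^2+\|v_\gamma-\nu\|^2\big)d\gamma\le K\epsilon b.
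\end{equation}

\subsection*{Step 2: An auxiliary observation of the pattern}
Let $S_c$, $c\ge0$, be Poisson processes with rates $t_i(\nu_i+s)$, independent of $N$ given $(U,V)$. We show that for a constant $M$, the observation $S=S_{2M}$ satisfies
\begin{equation}\label{flat}
\int_0^1\|y_\gamma-\nu\|^2d\gamma\le Kb,\qquad\text{where }y_\gamma=\E[X|V,S,N_\gamma].
\end{equation}

Put $h(\gamma,c)=\II(U;N_\gamma,S_c|V)-\gamma\E D(X,\nu)$. Let $y$ and $\bar\nu$ be the conditional means of $X$ and $\nu$ given $(V,N_\gamma,S_c)$. Then $\partial_ch=\E D(\nu,\bar\nu)$ is nonnegative and nonincreasing in both variables. If $(X',\nu')$ is a conditionally independent copy of $(X,\nu)$, then
\[
\E\one_{A^c}|X-y|=\PP(A^c,X\ne X')\le\PP(\nu\ne\nu')\le K\partial_ch.
\]
By~\eqref{cal2}, there is a constant $M$ such that
\begin{equation}\label{pde}
\partial_\gamma h\le M\partial_ch-\tfrac14\|y-\nu\|^2.
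\end{equation}
Following the line $(\gamma_*-t,Mt)$ gives $h(0,M)\ge h(\gamma_*,0)$. We claim that
\begin{equation}\label{claim}
h(0,2M)\le h(\gamma_*,0)+Kb.
\end{equation}
Given the claim, concavity in $c$ yields $\partial_ch(\gamma,2M)\le\partial_ch(0,2M)\le Kb$. By~\eqref{cal2} and~\eqref{pattern}, $h(1,2M)\ge h(1,0)\ge h(\gamma_*,0)-Kb\ge h(0,2M)-Kb$. Integrating~\eqref{pde} at $c=2M$ then proves~\eqref{flat}.

To prove the claim, round $v_*$ to the nearest point $\hat\nu$ of $\{0,p_1,1\}$. Then $\PP(\hat\nu\ne\nu)\le Kb$. Generate $\hat S$ from $\hat\nu$ in the way $S$ is generated from $\nu$. Using the conditional law of each as a reference measure for the other gives
\begin{equation}\label{small}
\II(U;S|V,N_*)\le Kb,\qquad\II(\hat S;N_*|U,V)\le Kb.
\end{equation}

Next we use the continuity argument of Polyanskiy and Wu~\cite{PW}. Given $V$, or given $(V,N_*)$, both $S$ and $\hat S$ are mixtures of product Poisson laws. Their log-likelihood ratios $l$ and $\hat l$ with respect to the Poisson law with means $2Mt_is$ change by at most $1/s$ when a count is added. Couple $S$ and $\hat S$ so that they differ by $2MT\,\E|\nu-\hat\nu|$ counts on average. Then
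\[
\E\,l(S)\le\E\,l(\hat S)+KTb/s\le\E\,\hat l(\hat S)+KTb/s,
\]
and symmetrically. Subtracting the results for the two conditionings gives $\II(S;N_*|V)\le\II(\hat S;N_*|V)+Kb$. By~\eqref{small},
\begin{equation}\label{hats}
h(0,2M)=\II(S;N_*|V)+\II(U;S|V,N_*)\le\II(\hat S;N_*|V)+Kb.
\end{equation}

For $\gamma<\gamma_*$, write the intensity of $N$ given $(U,V,\hat S)$ and its past as $t_i(X_i+e_i+s)$. Then $\E[e|U,V,N_{[0,\gamma]}]=0$, and~\eqref{small} gives $\int_0^{\gamma_*}\E D(X+e,X)d\gamma\le Kb$. Let a bar denote conditioning on $(V,\hat S,N_{[0,\gamma]})$. Since $\hat S$ is generated from $(V,N_*)$, the conditional mean of $v_*$ is $\bar X$. By~\eqref{three} and joint convexity of $D$,
\[
\E D(\bar X+\bar e,v_\gamma)\le\E D(X+e,X)+\E D(v_*,v_\gamma)-\E D(v_*,\bar X)+\E\,e\Lambda(\bar X,\nu).
\]
Here the zero conditional mean of $e$ allowed us to replace $v_\gamma$ by $\nu$ in the last term. Fenchel's inequality gives $et\le D(X+e,X)+t^2$ for $|t|\le1$. With $t=\Lambda(\bar X,\nu)/8$, the last term is at most $8\E D(X+e,X)+\frac14\|\bar X-v_*\|^2+\frac14\|v_*-\nu\|^2$. Therefore
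\[
\II(\hat S;N_*|V)=\int_0^{\gamma_*}\E D(\bar X+\bar e,v_\gamma)d\gamma\le\int_0^{\gamma_*}\E D(v_*,v_\gamma)d\gamma+Kb.
\]
Finally $\E D(v_*,v_\gamma)=\E D(X,v_\gamma)-\E D(X,v_*)\le\partial_\gamma h(\gamma,0)+Kb$ by~\eqref{cal2}. With~\eqref{hats}, this proves~\eqref{claim}.

\subsection*{Step 3: The pattern is visible at lower gain}
Let $b'=b+\Delta$. We show that there is a constant $\eta_1>0$ such that, for $\epsilon\le\eta_1$ and large $s$,
\begin{equation}\label{low}
\|u_\gamma-\mu\|^2+\|v_\gamma-\nu\|^2\le Kb'\qquad\text{for }1-\eta_1\le\gamma\le\gamma_*.
\end{equation}
Step 2 used only~\eqref{pattern}, which is symmetric in the two messages, so it suffices to treat $u_\gamma$.

Let $\kappa,\zeta_0\le1/4$ be constants to be chosen. By~\eqref{flat}, there is $\zeta\in[\zeta_0/2,\zeta_0]$ such that $y=y_{1-\zeta}$ satisfies $\|y-\nu\|^2\le Kb/\zeta_0$. Put $\gamma_0=1-\zeta$. Using fresh randomness, draw a codeword $\tilde X$ from the law of $X$ given $(V,S,N_{\gamma_0})$, and let $\tilde N$ be its output process. For $0\le\theta\le\zeta$ define
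\[
J_\theta=N_a+\tilde N_c,\qquad a=\gamma_0+(1-\kappa)\theta,\qquad c=\zeta-\theta.
\]
Then $J_\zeta=N_{1-\kappa\zeta}$, and $(V,J_0)$ has the law of $(V,N_1)$. Hence
\begin{equation}\label{start}
\II(V;J_0|U)\ge\II(V;N_1)-\II(U;V)=\II(V;N_1|U)-\Delta.
\end{equation}
Let $\tilde y=\E[\tilde X|V,S,N_{\gamma_0},\tilde N_c]$ and $b_\theta=\|y-\nu\|^2+\|\tilde y-y\|^2$. The pair $(y,\tilde y)$ has the law of $(y_{\gamma_0},y_{\gamma_0+c})$, so $\int_0^\zeta b_\theta d\theta\le Kb$.

We now differentiate $\II(V;J_\theta|U)$. Let $p(\cdot|U,V)$ be the pmf of $J=J_\theta$, let $J^{+i}$ have one more count in cell $i$, and define
\[
r_i+s=\frac{(J_i+1)\,p(J^{+i}|U,V)}{(a+c)t_i\,p(J|U,V)}.
\]
In this step a bar denotes conditioning on $(U,J)$. The same ratio formed from $p(\cdot|U)$ is $\bar r_i+s$. Adding a count to $N_{\gamma_0}$ in cell $i$ multiplies the conditional probability of $\tilde X$ by $(\tilde X_i+s)/(y_i+s)$. Apply the Poisson identity $\E[Zf(Z)]=\E Z\cdot\E f(Z+1)$ to the three summands $N_{\gamma_0}$, $N_a-N_{\gamma_0}$, and $\tilde N_c$. This gives
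\[
(a+c)(r+s)=\E\Big[\gamma_0(X+s)\frac{\tilde y+s}{y+s}+(a-\gamma_0)(X+s)+c(\tilde y+s)\,\Big|\,U,V,J\Big].
\]
In particular $r\in[-2,3]$. With $g=X-\nu=\one_A(X-p_1)$ and $\zeta'=c/(a+c)\le2\zeta$, we can write
\[
\omega:=r-X=-\zeta'g+e,\qquad e=\E\Big[\frac{\gamma_0}{a+c}\frac{X+s}{y+s}(\tilde y-y)+\zeta'e'\,\Big|\,U,V,J\Big],\qquad e'=\tilde y-\nu.
\]
Note that $\E[\tilde y-y|U,V,S,N_{\gamma_0}]=0$, and that $\Lambda(X,\mu)$ is a function of $(U,V)$ vanishing on $A$. By~\eqref{cal},
\begin{equation}\label{errs}
\|e\|^2+\|e'\|^2+|\E\,e\Lambda(X,\mu)|+|\E\,e'\Lambda(X,\mu)|\le Kb_\theta.
\end{equation}
The information density $\log(p(J|U,V)/p(J|U))$ has the bounded increments $\Lambda(r_i,\bar r_i)/s$. Differentiating the Poisson means therefore gives
\begin{align}
\frac d{d\theta}\II(V;J|U)&=\E\big[((1-\kappa)(X+s)-(\tilde y+s))\Lambda(r,\bar r)\big]\nonumber\\
&=(1-\kappa\zeta')\E\,g\Lambda(r,\bar r)+\E(\kappa e-e')\Lambda(r,\bar r)-\kappa\E D(r,\bar r).\label{flow}
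\end{align}

To bound these three terms, let
\[
P=\E\one_A|X-\bar X|,\qquad Q=\|\bar X-\mu\|^2,\qquad R=(\zeta+1/s)Q+\sqrt{Qb_\theta}+b_\theta.
\]
The constants in the following estimates do not depend on $\kappa$ or $\zeta$. Both $g$ and $\one_A$ are $K$-Lipschitz functions of $\mu\in\{0,p_2,1\}$, and $\omega=e$ on $A^c$. Hence
\[
\|g-\bar g\|+\|\one_A-\overline{\one_A}\|\le K\sqrt Q,\qquad
\|\omega-\bar\omega\|+\|\one_{A^c}\omega\|+\|\one_{A^c}\bar\omega\|\le K(\zeta\sqrt Q+\sqrt{b_\theta}).
\]
So if $\phi$ is a bounded function of $(U,J)$, then $\E\phi g(\omega-\bar\omega)$ and $\E\phi\one_A(\omega-\bar\omega)$ are at most $KR$ in absolute value.

For the first term, use $\Lambda(r,\bar r)=\frac{s}{s+\bar r}(r-\bar r)+O((r-\bar r)^2/s)$, together with $g(X-\bar X)\ge\vt\one_A|X-\bar X|$ and $\E\one_A(X-\bar X)^2\le Q$. This gives
\[
\E\,g\Lambda(r,\bar r)\ge\vt P/2-KR.
\]
For the second term, considering $A$ and $A^c$ separately gives $\|\Lambda(r,\bar r)-\Lambda(X,\mu)\|\le K(\sqrt Q+\sqrt{b_\theta})$. By~\eqref{errs}, this term is at least $-KR$.

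For the third term, \eqref{three} and $\E(r-\bar r)\Lambda(\bar r,p_2)=0$ give
\[
\E D(r,\bar r)=\E\one_{A^c}D(X+e,p_2)-\E\one_{A^c}D(\bar r,p_2)+\E\one_A\big[D(r,\bar r)+(r-\bar r)\Lambda(\bar r,p_2)\big].
\]
The first expectation is at most $\E D(X,\mu)+Kb_\theta$, by~\eqref{three} and~\eqref{errs}. The second is at least $(Q-P)/8-KR$. The third is at most $KP+KR$. Substituting in~\eqref{flow},
\[
\frac d{d\theta}\II(V;J|U)\ge-\kappa\E D(X,\mu)+(\vt/4-K\kappa)P+\kappa Q/8-KR.
\]

Choose $\kappa$ with $K\kappa\le\vt/4$. Then choose $\zeta_0$ and $1/s$ so small that $K(\zeta+1/s)\le\kappa/16$. By Young's inequality, the derivative is at least $-\kappa\E D(X,\mu)-Kb_\theta$ with a new $K$. Integrate, and use~\eqref{start} and~\eqref{deriv}:
\[
\int_{1-\kappa\zeta}^1\big[\E D(X,u_\gamma)-\E D(X,\mu)\big]d\gamma\le Kb'.
\]
By~\eqref{cal2} and~\eqref{pattern}, the part over $[\gamma_*,1]$ is at least $-Kb$. For $\gamma\le\gamma_*$, the integrand is at least $\E D(u_*,u_\gamma)-Kb$, and $\E D(u_*,u_\gamma)$ is nonincreasing in $\gamma$. This proves~\eqref{low} with $\eta_1=\kappa\zeta_0/4$.

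\subsection*{Step 4: Few cells are unknown to both posteriors}
Let $m(\gamma)=\E[D(X,u_\gamma)+D(X,v_\gamma)-D(X,\mu)-D(X,\nu)]$ and $\bar m(\eta)=\frac1\eta\int_{1-\eta}^1m$. By~\eqref{cal}, \eqref{cal2}, \eqref{pattern}, and~\eqref{low}, $|\bar m|\le Kb'$ on $[\epsilon,\eta_1]$. Moreover $\eta\bar m'(\eta)=e_U+e_V$, where
\[
e_U=\frac1\eta\int_{1-\eta}^1\E D(u_t,u_{1-\eta})dt
\]
and $e_V$ is defined similarly. Fix $\lambda\in(0,1)$, and take $\epsilon$ so small that $\log(\lambda\eta_1/\epsilon)\ge\lambda^{-2}$. Integrating against $d\eta/\eta$ shows that some $\eta\in[\epsilon/\lambda,\eta_1]$ has
\begin{equation}\label{scale}
e_U+e_V\le K\lambda^2b'.
\end{equation}

Put $\gamma=1-\eta$, $\gamma'=1-\lambda\eta\le1-\epsilon$, $u=u_{\gamma'}$, and $v=v_\gamma$. Split $Z=N_1-N_\gamma$ into $Z'=N_{\gamma'}-N_\gamma$ and $Z''=N_1-N_{\gamma'}$. Using fresh randomness, draw $\tilde Z$ from the law of $Z''$ given $(U,N_{\gamma'})$, and let $J=Z'+\tilde Z$. Then $(U,N_\gamma,Z',\tilde Z)$ has the law of $(U,N_\gamma,Z',Z'')$. Subtracting $\II(U;V|N_\gamma,J)\ge0$ from $\Delta=\II(U;V|N_\gamma,Z)$ gives
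\begin{equation}\label{brackets}
\Delta\ge\big[\II(V;Z|U,N_\gamma)-\II(V;J|U,N_\gamma)\big]-\big[\II(V;Z|N_\gamma)-\II(V;J|N_\gamma)\big].
\end{equation}
Let $\varphi=D(\cdot,0)$, $w=\E[u|U,V,N_\gamma]$, and $f=(1-\lambda)X+\lambda w$. A bar now denotes conditioning on $(V,N_\gamma)$.

The first bracket equals $\II(V;Z''|U,N_{\gamma'})+\II(V;Z'|U,N_\gamma,J)$. By~\eqref{deriv}, its first summand is at least $\lambda\eta\E[\varphi(X)-\varphi(u_\gamma)]-\eta e_U$. Given $(U,N_\gamma,J)$, the $Z_i'$ are independent binomials with parameters $J_i$ and $1-\lambda$. Bound the second summand from below by the expected log-likelihood ratio of the binomials with success probabilities $(1-\lambda)(X_i+s)/(f_i+s)$ against this law. The result is
\[
\frac sT\sum_i\E\Big[Z_i'\log\frac{X_i+s}{f_i+s}+\tilde Z_i\log\frac{w_i+s}{f_i+s}\Big]=\eta\,\E[(1-\lambda)\varphi(X)+\lambda\varphi(w)-\varphi(f)].
\]
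Since $\E\varphi(w)\ge\E\varphi(u_\gamma)$, the first bracket is at least $\eta(\E\varphi(X)-\E\varphi(f)-e_U)$.

Given $N_\gamma$, the vectors $Z$ and $J$ have the same law. So the second bracket is the difference of their normalized relative entropies, given $(V,N_\gamma)$, from the Poisson law with means $\eta t_is$. For $Z$ this relative entropy is $\eta(\E\varphi(v)+e_V)$. For $J$ it is at least $\eta\E\varphi(\bar f)$, since the product Poisson law minimizes it for given means.

Set $\omega=X-w$, $f_t=X-t\omega$, and $\Theta(t)=\E\varphi(f_t)-\E\varphi(\bar f_t)$. Then~\eqref{brackets} yields
\begin{equation}\label{theta}
\Theta(0)-\Theta(\lambda)\le e_U+e_V+\Delta/\eta.
\end{equation}
With $\delta=\E|X-u||X-v|$, direct differentiation gives
\[
-\Theta'(0)=\E(X-u)\Lambda(X,v)\ge\frac\delta2,\qquad
\Theta''(t)=\E\Big[\frac s{f_t+s}\Big(\omega-\bar\omega-\bar\omega\,\frac{f_t-\bar f_t}{\bar f_t+s}\Big)^2\Big].
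\]
By~\eqref{low}, $\|\omega-(X-\mu)\|^2\le\|u-\mu\|^2\le Kb'$. The variable $X-\mu$ is a $K$-Lipschitz function of $\nu$, and it vanishes unless $\nu=X$. Since $\|v-\nu\|^2\le Kb'$, we get $\|\omega-\bar\omega\|^2+\|\omega(X-v)\|^2\le Kb'$. As $f_t-\bar f_t=X-v-t(\omega-\bar\omega)$, it follows that $\Theta''\le Kb'$. Now~\eqref{scale}, \eqref{theta}, and $\lambda\eta\ge\epsilon$ give
\[
\delta\le K\lambda b'+2\Delta/\epsilon.
\]

Finally, for $t\in[1-\epsilon,1]$, the posteriors $u_t,v_t$ refine $u,v$. Let $\mathsf b$ refer to the pair $(u,v)$. Strong concavity and~\eqref{gam} give
\[
\Gamma_t\le K\delta-\frac1K\big(\mathsf b+\|u_t-u\|^2+\|v_t-v\|^2\big)\le K\delta-\frac{\mathsf b_t}{2K}.
\]
Averaging over $t$,
\[
\frac1\epsilon\int_{1-\epsilon}^1\Gamma_t\,dt\le\Big(K\lambda-\frac1K\Big)b+\frac{K\Delta}\epsilon,
\]
where $K$ depends on neither $\lambda$ nor $\epsilon$. Choose $\lambda<K^{-2}$, then $\epsilon$ as above, and then $s_0$. This proves the lemma.\hfill$\square$

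\section{Order of the breakpoints}\label{app:order}
The strict inequalities in Lemma~\ref{lem:order} follow from $q_1<q_2<1$. For the other two we may assume $s=s_1>0$, by continuity. Let $q=q_1$, $C=C_1/\alpha$, and $k(x)=I_1(x)/(\alpha x(1-x))$. Then
\[
k(0)=\int_0^1\frac{1-y}{y+s}dy,\qquad k(1)=\int_0^1\frac y{y+s}dy,\qquad C=\int_0^q\frac y{y+s}dy=\int_q^1\frac{1-y}{y+s}dy.
\]
By~\eqref{hg}, $1/k$ is a harmonic mean of positive affine functions, and is therefore concave. At $q$ it has value $q(1-q)/C$ and slope $(1-2q)/C$. Evaluating the tangent at $0$ and $1$ gives
\begin{equation}\label{means}
\frac1{k(0)}\le\frac{q^2}C,\qquad\frac1{k(1)}\le\frac{(1-q)^2}C.
\end{equation}
Consider the two pairs of probability densities on $[0,1]$
\[
(\pi,\pi')=\Big(\frac{y\one\{y\le q\}}{C(y+s)},\ \frac{1-y}{k(0)(y+s)}\Big),\qquad
(\pi,\pi')=\Big(\frac{(1-y)\one\{y\ge q\}}{C(y+s)},\ \frac y{k(1)(y+s)}\Big).
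\]
For each pair,~\eqref{means} says that $y+s$ has at least as large a mean under $\pi$ as under $\pi'$. Also, the set where $\pi>\pi'$ is an interval. Let $l$ be the increasing affine function that agrees with $\rho$ at the ends of this interval. By concavity, $(\rho-l)(\pi-\pi')\ge0$. Hence $\int\rho(\pi-\pi')\ge\int l(\pi-\pi')\ge0$. The first pair gives $g_2(q_1)\ge g_1(0)$, and the second gives $g_1(q_1)\ge g_2(1)$.\hfill$\square$

\end{document}
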